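# Single-Peer All-Reduce at a 1−ε Fraction of Tree-Packing Capacity under Changing Bandwidths, with Quasi-Polynomial Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized training can be organized so that each worker exchanges small blocks of the model with one peer at a time, while a coordinator chooses the peers from the current bandwidths. We ask how much of the network this architecture can use for exact averaging when the bandwidths are symmetric but change arbitrarily. The benchmark is the spanning-tree packing capacity of the best peer schedule in hindsight, summed over time intervals and capped at $s$ blocks per interval. We give a deterministic online all-reduce algorithm for $n$ workers that attains a $1-\varepsilon$ fraction of this benchmark on every bandwidth sequence, less $s^2\exp(O(\varepsilon^{-2}\log^3(n/\varepsilon)))$ blocks. This overhead does not depend on the model size. Applying back-pressure to all aggregation trees gives an overhead exponential in $n$. We also prove that online protocols that do not code across blocks need an overhead of $\exp(\Omega(\varepsilon^{-1/2}))$ when $\varepsilon$ is small and $n\ge1/\varepsilon$. The main tool is a stability lemma for nearest-predecessor distances along a monotone chain of metrics.

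## I. Introduction

Parallel stochastic gradient descent (PSGD) on $n$ workers updates a model $\mathbf x\in\mathbb R^N$ by
$$\mathbf x_{k+1}=\mathbf x_k-\frac\gamma n\sum_{i=1}^nG^i(\mathbf x_k),$$
where $G^i$ is the stochastic gradient of worker $i$. Each step needs an all-reduce, which delivers the sum of $n$ vectors to every worker. Over wide-area links, this operation can dominate the training time.

Tang, Shi and Chu [1] proposed SAPS-PSGD for such links. In each round, a worker exchanges about $N/c$ coordinates with a single peer. A coordinator chooses the peers from measured bandwidths. The stated aims are full use of the bandwidth and robustness to network dynamics. However, the selection rule is a heuristic, and the convergence analysis assumes i.i.d. matchings and does not involve the bandwidths. This leaves open whether any rule can meet both aims.

On a static network, one packs spanning trees into the links and pipelines blocks along them [2]–[5]. When bandwidths change, a tree may disappear while its blocks are only partly summed. For point-to-point traffic, back-pressure handles arbitrary changes with polynomial backlog [6]–[9]. Summation is harder, because two partial sums can be merged only if they belong to the same block and meet at the same worker. One can keep separate queues for every aggregation tree, as in [10], but there are $n^{n-2}$ trees.

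We propose MAPS, an all-reduce algorithm with multi-level adaptive peer selection. It has three features: 1) A worker may pass its partial sum to *any* predecessor in an ordering of the workers, along any route. 2) Only polynomially many orderings are active at once. They are arranged in levels whose queues change at different speeds. 3) Each level chooses its orderings from the link prices set by the slower levels.

Our contributions are as follows.

- For arbitrary symmetric bandwidths, revealed one round at a time, MAPS attains a $1-\varepsilon$ fraction of the capacity (2), less a quasi-polynomial overhead (Theorem 2). It therefore nearly matches every clairvoyant uncoded protocol with a bounded pipeline, once the model is large enough (Corollary 1).
- For online uncoded protocols, the overhead cannot be polynomial in both $n$ and $1/\varepsilon$ (Theorem 3). This separates summation from point-to-point routing.
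- Some restriction on the clairvoyant competitor is necessary. Without one, it can complete $n-2$ all-reduces before an online protocol completes one (Proposition 1).

These results are asymptotic. The constants in the overhead are far too large for current systems.

Section II describes the algorithm, and Section III analyzes it. Section IV proves the lower bounds. Section V reviews related work, and Section VI concludes.

## II. Algorithm

### A. Architecture Overview

Let $V$ be the set of $n\ge2$ workers and $E$ the set of all pairs of workers. Each input vector is cut into $c$ *blocks* of $N/c$ coordinates. A *packet* has the size of one block.

**Coordinator.** At the start of round $t$, the coordinator learns the bandwidths $B_t:E\to\mathbb Z_{\ge0}$. It chooses a matching $M_t$ and tells the workers which packets to send. It never sees the vectors. Its instructions do not depend on the block size, and we do not charge for them.

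**Worker.** A pair $e\in M_t$ performs at most $B_t(e)$ successive *swaps*. In one swap, each of the two workers sends the other at most one packet. A block is *finished* when every worker holds its sum.

Throughout, the schedule of a protocol does not depend on the input values. A protocol is *online* if its schedule uses only past and current bandwidths, and *clairvoyant* if it may also use future ones. It is *uncoded* if every packet has a block index $k$, and both this packet and output block $k$ are computed only from the worker's own block $k$ and the index-$k$ packets it has received. Ring all-reduce, tree all-reduce and MAPS are uncoded.

### B. Sparse Exchange in a Lane

A *lane* consists of an ordering $\pi=(\pi_1,\dots,\pi_n)$ of $V$ and an integer size $Q$. Write $\mathrm{Pre}(u)$ for the set of workers before $u$.

A *job* is an attempt to all-reduce one block in a lane. Each worker starts the job with a working copy of its own block. The job passes through $2(n-1)$ stages in sequence.

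- *Up stages*, for $u=\pi_n,\dots,\pi_2$: the working copy of $u$ travels to some member of $\mathrm{Pre}(u)$, which adds it to its own working copy.
- *Down stages*, for $u=\pi_2,\dots,\pi_n$: the sum travels from some member of $\mathrm{Pre}(u)$ to $u$.

After the up stages, $\pi_1$ holds the sum. When the down stage of $u$ begins, every member of $\mathrm{Pre}(u)$ holds it. A completed job therefore finishes its block, whatever routes its packets took.

The two stages of $u$ share a *channel*. Every worker $v\notin\mathrm{Pre}(u)$ has $Q$ slots for this channel. Of these, $h_u(v)$ hold up-packets and the rest hold down-packets. We call $h_u(v)$ a *height*, and we fix $h_u=0$ on $\mathrm{Pre}(u)$. Packets may be empty. Initially, all slots hold empty down-packets. There are two operations.

**Swap from $v$ to $v'$ in channel $u$.** This requires $h_u(v)>h_u(v')$. Worker $v$ gives an up-packet and receives a down-packet. If $v'\in\mathrm{Pre}(u)$, the up-packet is delivered, and $v'$ then creates the down-packet. Otherwise, $v'$ takes the down-packet from one of its slots and stores the up-packet there.

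**Admission.** While $\sum_{u\ne\pi_1}h_u(u)<Q$, every $u\neq\pi_1$ takes delivery of one down-packet from its slots in its own channel, and then creates an up-packet in that slot. This rule is applied when the lane is built and after every swap.

A newly created packet carries a job that is waiting for that stage. If no job is waiting, the packet is empty. The first stage always starts a new job. It uses an unfinished block with no live job if one exists, and any unfinished block otherwise. All remaining choices follow a fixed rule.

The operations keep all heights in $[0,Q]$ and maintain
$$\sum_{u\ne\pi_1}h_u(u)\ge Q.\tag{1}$$
A swap triggers at most one admission. Together they change each height by at most one.

### C. Peer Selection

The parameters are integers $s,D\ge1$ and a number $\delta\le1/10$ whose inverse is a positive integer. Put
$$\Lambda=\lceil\log_2(n^2/\delta)\rceil,\qquad \alpha=\frac\delta\Lambda,\qquad \eta=\frac{\delta\alpha}{128n},$$
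$$R=\frac{8Dn^4}{\delta\eta^2},\qquad Q_j=sR^j,\qquad P_j=\frac{4Dn^4Q_j}{\delta\eta}.$$
The numbers $R,Q_j,P_j$ are integers, $P_j$ divides $P_{j+1}$, and $2P_j/Q_{j+1}=\eta$.

There are $D$ levels. Level $j$ has at most $n^2$ lanes, each of size $Q_j$. The *price* $w_j(e)$ of a pair $e=\{v,v'\}$ is the maximum of
$$|h_u(v)-h_u(v')|/Q_i$$
over all channels of all lanes at levels $i\ge j$. We set $w_{D+1}=0$, so that $1\ge w_1\ge\dots\ge w_{D+1}=0$.

Let $\mathcal P\subset\mathbb R^E$ be the convex hull of the indicator vectors of spanning trees. For $w\ge0$, define
$$\Psi(w)=\min_{x\in\mathcal P}\sum_{e\in E}w(e)\,x(e)^{1+\alpha}.$$

To *build* level $j$, the coordinator does the following.

1. It discards the lanes of level $j$ and their jobs. The workers still have their original inputs.
2. It takes a minimizer $x$ for $\Psi(w_{j+1})$. By Carathéodory's theorem, $x$ is a convex combination of at most $n^2$ spanning trees.
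3. It roots each of these trees and creates a lane whose ordering puts parents before children. It then performs the initial admissions.

**Algorithm 1: MAPS at the coordinator**

1. Build levels $D,D-1,\dots,1$, in that order.
2. For $t=1,2,\dots$, until all blocks are finished:
   - Set $b_t(e)=\min\{B_t(e),s\}$.
   - Among pairs with $w_1(e)\ge\eta$, choose a matching $M_t$ that maximizes $g_t=\sum_{e\in M_t}b_t(e)w_1(e)$.
   - For each $e\in M_t$, fix a channel that attains $w_1(e)$ at the start of the round. Perform $b_t(e)$ swaps in it, from the higher end to the lower end.
   - In decreasing order of $j$, rebuild each level $j$ for which the total swap count reached a new multiple of $P_j$ in this round.

A round has at most $ns/2$ swaps, so a height difference changes by at most $ns<\eta Q_1$. All prescribed swaps are therefore legal.

### D. Communication Complexity

The *packing number* of $y\in\mathbb R^E_{\ge0}$ is the largest total weight of a nonnegative combination of spanning trees that loads each pair $e$ by at most $y(e)$.

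For an interval $I$ of rounds, choose random matchings $(M_t^*)_{t\in I}$, in hindsight, to maximize the packing number of
$$y(e)=\sum_{t\in I}\min\{B_t(e),s\}\Pr[e\in M_t^*].$$
Let $\kappa_s(I)$ be the smaller of this maximum and $s$. The *capacity* of an interval $J$ is
$$C_s(J)=\max\sum_i\kappa_s(I_i),\tag{2}$$
where the maximum is over partitions of $J$ into intervals $I_i$. We write $C_s(T)$ when $J=\{1,\dots,T\}$.

If all bandwidths are at most $s$, then $\kappa_s(\{t\})$ is the single-peer tree-packing rate of the static network $B_t$. Thus $C_s(T)$ is at least the sum of these static rates. It also credits networks that are disconnected in every round, for example because some worker is always offline.

Table I lists guarantees of the form "the all-reduce finishes once $\text{rate}\times C_s(T)\ge c+\text{overhead}$."

**Table I. Rate and overhead on arbitrary bandwidth sequences**

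| Protocol | Rate | Overhead in blocks |
|---|---|---|
| Back-pressure over all spanning trees | $1-\varepsilon$ | $s^2n^{O(n)}\varepsilon^{-O(1)}$ |
| MAPS, one level | $\Omega(1/\log n)$ | $s^2n^{O(1)}$ |
| MAPS, $O(\varepsilon^{-2}\log^2(n/\varepsilon))$ levels | $1-\varepsilon$ | $s^2\exp(O(\varepsilon^{-2}\log^3(n/\varepsilon)))$ |
| Any online uncoded protocol, with $s=1$, small $\varepsilon$, $n\ge1/\varepsilon$ | $1-\varepsilon$ | at least $\exp(\Omega(\varepsilon^{-1/2}))$ |

## III. Throughput and Convergence Analysis

We use the following notation.

- $\mathrm{mst}(w)$ is the minimum weight of a spanning tree under $w$.
- $d_j$ is the shortest-path pseudometric of $w_j$, and $d_j(u,U)=\min_{v\in U}d_j(u,v)$.
- $\Gamma=1+\dfrac{49\Lambda}{\delta D}+\dfrac{128\Lambda}{\sqrt D}$ and $Z=8n^4Q_D$.

We first show that every spanning tree always has price at least about $1/\Gamma$, including the trees that have no lane. We then show that each unit of matching weight finishes about one block.

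### A. Assumptions

1. The set of workers is fixed. A worker may be disconnected for any length of time, but it keeps its memory.
2. Bandwidths are symmetric, and $B_t$ is known at the start of round $t$.

Nothing is assumed about how $B_t$ evolves. An adversary may choose it after seeing the whole state of the algorithm.

### B. Useful Facts

We use the Tutte–Nash-Williams theorem [11]: a multigraph has $r$ edge-disjoint spanning trees if and only if every partition of its vertices into $m$ parts has at least $r(m-1)$ crossing edges.

**Lemma 1.** *If an uncoded protocol, possibly clairvoyant, starts and finishes $r$ blocks within an interval $I$, then $\kappa_s(I)\ge\min\{r,s\}$.*

*Proof.* Fix one of these blocks and a partition of $V$ into $m\ge2$ parts. We use the classical count for one-way gossip [12]. Order the crossing packets of the block by time, breaking ties by a fixed rule. Every part must hear from every other part through a chain of successive packets.

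Consider the first packet after which some part has heard from all parts. Up to and including this packet, each of the other $m-1$ parts has sent a packet. After it, each of them must still receive one. So the block uses at least $2(m-1)$ crossing packets.

A swap carries at most two packets, so at least $r(m-1)$ swaps cross the partition. The multigraph of swaps therefore has $r$ disjoint spanning trees. Any $\min\{r,s\}$ of them use a matched pair $e$ at most $\min\{B_t(e),s\}$ times in round $t$. ∎

**Lemma 2.** *While some block is unfinished, a lane of size $Q$ that has made $a$ admissions has completed at least $a-4n(n-1)Q$ jobs.*

*Proof.* Let $p_k$ count the packets created by stage $k$, and let $z_k$ count the empty ones among them. An up stage has $p_k=a$. The down stage of $u$ has $p_k=a-\sum_vh_u(v)$. Hence $a-nQ\le p_k\le a$ for all $k$. Each stage has at most $nQ$ packets in transit.

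We have $z_1=0$. For $k>1$, consider the moment just after the operation in which stage $k$ last created an empty packet. It had then taken every job delivered by stage $k-1$, so
$$p_k-z_k\ge p_{k-1}-z_{k-1}-nQ.$$
Thus $z_k\le z_{k-1}+2nQ$ at that moment, and also afterwards. The last stage has at most $2nQ(2n-3)$ empty packets. It has therefore delivered at least
$$(a-nQ)-2nQ(2n-3)-nQ=a-4n(n-1)Q$$
jobs. ∎

The next lemma is the main tool. Along a monotone chain of metrics, most steps cause few large jumps in nearest-predecessor distance, for all orderings at once.

**Lemma 3.** *Let $w_1\ge\dots\ge w_{D+1}\ge0$ be any weights with $M=\mathrm{mst}(w_1)\le1$. Given an ordering, call $u\neq\pi_1$ bad at level $j$ if*
$$d_j(u,\mathrm{Pre}(u))>\max\{8\,d_{j+1}(u,\mathrm{Pre}(u)),\ \delta/n\}.$$
*Let $\beta_j$ be the maximum, over all orderings, of the sum of $d_j(u,\mathrm{Pre}(u))$ over the workers that are bad at level $j$. Then*
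$$\sum_{j=1}^D\beta_j\le128\Lambda\sqrt D\,M.$$

*Proof.* Fix a maximizing ordering for each $j$. All distances are at most $M\le1$. So every bad pair $(j,u)$ has a *scale* $\rho\in\{2^{-1},\dots,2^{-\Lambda}\}$ with
$$\rho<d_j(u,\mathrm{Pre}(u))\le2\rho.$$
Fix a scale $\rho$ at which a bad pair exists.

Let $Y\subseteq V$ be a maximal set with pairwise $d_1$-distances greater than $\rho/16$. Map each worker $v$ to a point $\phi(v)\in Y$ with $d_1(v,\phi(v))\le\rho/16$. The same bound then holds in every $d_j$.

Some distance exceeds $\rho$, so $|Y|\ge2$. Walking around a minimum spanning tree gives a tour of $Y$ of length at most $2M$. Hence $|Y|\le32M/\rho$.

For $y\in Y$, put
$$A_j(y)=\{y'\in Y:d_j(y,y')\le3\rho/8\}.$$
These sets are nonempty and increase with $j$. They have two further properties.

(a) *If $u\ne u'$ are bad at level $j$ and scale $\rho$, then $A_j(\phi(u))$ and $A_j(\phi(u'))$ are disjoint.* One of the two workers precedes the other, so $d_j(u,u')>\rho$. Hence $d_j(\phi(u),\phi(u'))>7\rho/8$, which exceeds twice the radius.

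(b) *If $u$ is bad at level $j$ and scale $\rho$, then $A_{j+1}(\phi(u))$ is strictly larger than $A_j(\phi(u))$.* Some predecessor $v$ has $d_{j+1}(u,v)<\rho/4$, while $d_j(u,v)>\rho$. Hence $d_{j+1}(\phi(u),\phi(v))<3\rho/8$, while $d_j(\phi(u),\phi(v))>7\rho/8$.

We count the bad pairs at scale $\rho$ in two groups.

- Suppose $|A_j(\phi(u))|>\sqrt D$. By (a), each level has at most $|Y|/\sqrt D$ such pairs. There are at most $|Y|\sqrt D$ in total.
- Suppose $|A_j(\phi(u))|\le\sqrt D$. By (a), the pair is determined by $j$ and $\phi(u)$. By (b), each point of $Y$ occurs for at most $\sqrt D$ levels. Again there are at most $|Y|\sqrt D$ pairs.

Each pair contributes at most $2\rho$. The scale therefore contributes at most $4\rho|Y|\sqrt D\le128\sqrt D\,M$. Summing over the $\Lambda$ scales proves the lemma. ∎

Lemma 3 controls increases by a factor greater than eight. The exponent $1+\alpha$ in $\Psi$ controls the smaller increases.

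**Lemma 4.** *Let $w'\ge w\ge0$, and let $x$ be a minimizer for $\Psi(w)$. Then*
$$\sum_ex(e)^{1+\alpha}\min\{w'(e),8w(e)\}\le\Psi(w)+\frac{49}\alpha\big(\Psi(w')-\Psi(w)\big).$$

*Proof.* Write $\varphi(z)=z^{1+\alpha}$, and let $x'$ be a minimizer for $\Psi(w')$. We suppress the argument $e$. Optimality of $x$ gives $\sum_ew\,\varphi'(x)(x'-x)\ge0$. Therefore
$$\Psi(w')-\Psi(w)\ge\sum_e\Big((w'-w)\varphi(x')+w\big[\varphi(x')-\varphi(x)-\varphi'(x)(x'-x)\big]\Big).$$
Both terms of each summand are nonnegative.

If $x'\ge x/2$, the first term is at least $(w'-w)\varphi(x)/4$.

If $x'<x/2$, the bracket is at least its value at $x'=x/2$, because it decreases in $x'$ on $[0,x]$. That value is
$$\tfrac12(2^{-\alpha}-1+\alpha)\varphi(x)\ge\tfrac12(1-\ln2)\alpha\,\varphi(x)\ge\tfrac\alpha7\varphi(x).$$

In both cases, the summand is at least $\frac\alpha{49}\varphi(x)\min\{w'-w,7w\}$. The claim follows from $\min\{w',8w\}=w+\min\{w'-w,7w\}$. ∎

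### C. Price Analysis

**Theorem 1.** *At the start of every round of MAPS, $\mathrm{mst}(w_1)\ge(1-4\delta)/\Gamma$.*

*Proof.* Let $M=\mathrm{mst}(w_1)$. We may assume $M\le1$.

Fix a level $j$. Let $\hat w$ be the value of $w_{j+1}$ when level $j$ was last built, and let $x$ be the minimizer used then. Fewer than $P_j$ swaps have occurred since. No higher level has been rebuilt, because $P_j$ divides its period. Thus
$$\|w_{j+1}-\hat w\|_\infty\le2P_j/Q_{j+1}=\eta.\tag{3}$$

Consider a lane of level $j$, built from a tree $F$. The function $h_u/Q_j$ vanishes on $\mathrm{Pre}(u)$ and changes by at most $w_j(e)$ across any pair $e$. By (1),
$$1\le\sum_{u\ne\pi_1}\frac{h_u(u)}{Q_j}\le\sum_{u\ne\pi_1}d_j(u,\mathrm{Pre}(u)).\tag{4}$$

Put $\ell(e)=\min\{w_j(e),8w_{j+1}(e)\}\le1$. Let $e$ be the edge from $u$ to its parent in $F$. The parent precedes $u$, so $d_i(u,\mathrm{Pre}(u))\le w_i(e)$ for $i=j,j+1$. If $u$ is not bad, its term in the last sum of (4) is therefore at most $\ell(e)+\delta/n$. This gives
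$$1\le\sum_{e\in F}\ell(e)+\delta+\beta_j.$$

Average this inequality over the trees in the decomposition of $x$. Pairs with $x(e)<\delta/n^2$ contribute at most $\delta$ in total. All other pairs satisfy $x(e)^{-\alpha}\le2^\delta\le1+\delta$. Hence
$$1\le(1+\delta)\sum_ex(e)^{1+\alpha}\ell(e)+2\delta+\beta_j.\tag{5}$$

Set $w'=w_j+\eta$. By (3), $w'\ge\hat w$ and $\ell\le\min\{w',8\hat w\}+8\eta$. On $\mathcal P$ we have $\sum_ex(e)^{1+\alpha}\le n$, so $\Psi$ is $n$-Lipschitz in the maximum norm. Also, $\Psi(w_{j+1})\le\Psi(w_1)\le M$.

Write $\Delta_j=\Psi(w_j)-\Psi(w_{j+1})$. Lemma 4, applied to $\hat w$ and $w'$, gives
$$\sum_ex(e)^{1+\alpha}\ell(e)\le M+\eta n+\frac{49}\alpha(\Delta_j+2\eta n)+8\eta n\le M+\frac{49}\alpha\Delta_j+\delta.$$

Insert this in (5) and average over $j$. The terms $\Delta_j$ sum to $\Psi(w_1)\le M$, and Lemma 3 bounds the sum of the $\beta_j$. We obtain
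$$1-2\delta\le(1+\delta)(\Gamma M+\delta),$$
which implies $\Gamma M\ge1-4\delta$. ∎

### D. Throughput and Convergence

**Theorem 2.** *Under the assumptions of Section III-A, MAPS finishes all $c$ blocks by round $T$ whenever*
$$\frac{1-9\delta}{\Gamma}\,C_s(T)\ge c+2Z^2.$$
*In particular, for every $\varepsilon\in(0,1/2]$, the parameters can be chosen so that it finishes whenever*
$$(1-\varepsilon)\,C_s(T)\ge c+X,\qquad X=s^2\exp\!\big(O(\varepsilon^{-2}\log^3(n/\varepsilon))\big).\tag{6}$$

*Proof.* Suppose that some block is unfinished after round $T$. Let $G=\sum_{t\le T}g_t$. Let $S$ be the total number of swaps and $A$ the total number of admissions. Every selected pair has price at least $\eta$, so $S\le G/\eta$.

*Step 1: capacity gives matching weight.* Since $\Gamma\le64\Lambda/\delta$, we have $2\eta n\le\delta/\Gamma$. Put $\mu=(1-5\delta)/\Gamma<1$.

Fix an optimal partition in (2). Consider one of its intervals $I$ that contains no rebuild. We claim that $\sum_{t\in I}g_t\ge\mu\kappa_s(I)$. This is clear if the sum is at least $s$.

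Otherwise, $I$ contains fewer than $s/\eta$ swaps. Throughout $I$, the prices $w_1$ then stay within $2s/(\eta Q_1)\le\eta$ of their initial values $w^0$. Put $q(e)=\max\{w^0(e)-2\eta,0\}$. Every pair with $q(e)>0$ is eligible throughout $I$ and has price at least $q(e)$.

Compare $M_t$ with the random matchings that define $\kappa_s(I)$. Since $M_t$ has maximum weight,
$$\sum_{t\in I}g_t\ge\sum_ey(e)q(e)\ge\kappa_s(I)\,\mathrm{mst}(q)\ge\kappa_s(I)\big(\mathrm{mst}(w^0)-2\eta n\big)\ge\mu\kappa_s(I).$$
The second inequality uses the tree packing in $y$, and the last uses Theorem 1.

At most $S/P_1$ intervals contain a rebuild. Their total capacity is at most $sS/P_1\le\delta G$. Therefore
$$(1+\delta)G\ge\mu\,C_s(T).\tag{7}$$

*Step 2: matching weight forces admissions.* Let $\Phi$ be the sum of $h^2/(2Q)$ over all heights $h$ of all current lanes, where $Q$ is the size of the lane. It is nonnegative, and it is zero before the first admission. Discarding a lane does not increase it.

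An admission occurs only when $\sum_uh_u(u)<Q$. It therefore increases $\Phi$ by at most $1+n/(2Q)\le1+\delta$.

A swap from $v$ to $v'$ across $e$ decreases $\Phi$ by at least
$$\frac{h_u(v)-h_u(v')-1}Q\ge w_1(e)-\frac{ns}{Q_1}\ge(1-\delta)w_1(e),$$where $w_1(e)$ is the price at the start of the round. Hence $(1+\delta)A\ge(1-\delta)G$, and so $A\ge(1-2\delta)G$.

*Step 3: admissions finish blocks.* Level $j$ is built at most $1+S/P_j$ times, each time with at most $n^2$ lanes. By Lemma 2, the number of completed jobs is at least
$$A-\sum_{j=1}^D\Big(1+\frac S{P_j}\Big)4n^4Q_j\ge A-Z-\delta\eta S\ge(1-3\delta)G-Z.$$

Lemma 2 also shows that at most $Z$ jobs are live at any time. A block receives a second live job only when every unfinished block has one, and then at most $Z$ blocks remain. Each of those blocks has at most $Z$ live jobs when it finishes. So at most $Z^2$ completed jobs fail to finish a new block.

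By (7), the number of finished blocks is at least
$$\frac{(1-3\delta)(1-5\delta)}{(1+\delta)\Gamma}C_s(T)-2Z^2\ge\frac{1-9\delta}\Gamma C_s(T)-2Z^2\ge c.$$
This is a contradiction.

For (6), take $\delta=1/\lceil12/\varepsilon\rceil$ and $D=(128\Lambda/\delta)^2$. Then $\Gamma\le1+2\delta$, so the rate is at least $1-11\delta\ge1-\varepsilon$. Finally, $2Z^2=128n^8s^2R^{2D}$ and $\log R=O(\log(n/\varepsilon))$. ∎

**Remark.** Taking $D=1$ and $\delta=1/10$ gives the second row of Table I. For the first row, use one level with a permanent lane for every spanning tree. Then (4) gives $\mathrm{mst}(w_1)\ge1$ directly, and the same proof applies with $Z=n^{O(n)}Q_1$.

Say that a block is *in progress* from the round of its first packet through the round in which it finishes.

**Corollary 1.** *Suppose a clairvoyant uncoded protocol finishes $c^*$ blocks by round $T$, with at most $m$ blocks in progress in any round. With $s=m(1+\lceil1/\varepsilon\rceil)$, MAPS completes by round $T$ any all-reduce of size*
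$$c\le(1-2\varepsilon)c^*-m^2\exp\!\big(O(\varepsilon^{-2}\log^3(n/\varepsilon))\big).$$

*Proof.* Partition the rounds by closing an interval as soon as more than $s-m$ blocks have finished in it. Each interval then finishes at most $s$ blocks. There are at most $c^*/(s-m)$ intervals after the first. In each of them, at most $m$ of the finished blocks were started earlier. By Lemma 1,
$$C_s(T)\ge c^*-\frac{mc^*}{s-m}\ge(1-\varepsilon)c^*.$$
Now apply (6). ∎

**Corollary 2.** *Suppose $C_s(J)\ge\bar\kappa|J|>0$ for every interval $J$ of at least $\tau$ rounds. Then PSGD with MAPS performs each iteration within*
$$\max\Big\{\tau,\ \Big\lceil\frac{c+X}{(1-\varepsilon)\bar\kappa}\Big\rceil\Big\}$$
*communication rounds. Suppose also that $f=\frac1n\sum_if_i$ is $L$-smooth and bounded below by $f^*$, and that the $G^i$ are conditionally independent, unbiased for $\nabla f_i$, and of variance at most $\sigma^2$. For $0<\gamma\le1/L$,*
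$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\mathbf x_k)\|^2\le\frac{2(f(\mathbf x_0)-f^*)}{\gamma K}+\frac{\gamma L\sigma^2}n.$$

*Proof.* Apply (6) from the start of each all-reduce. The sums are exact, so the iterates are those of centralized PSGD. As in [13], smoothness gives
$$\mathbb Ef(\mathbf x_{k+1})\le\mathbb Ef(\mathbf x_k)-\frac\gamma2\mathbb E\|\nabla f(\mathbf x_k)\|^2+\frac{\gamma^2L\sigma^2}{2n}.$$
Sum over $k$. ∎

**Remark.** Consider a static network with bandwidths at most $s$ and tree-packing rate $\bar\kappa$. By the proof of Lemma 1, every uncoded all-reduce on it takes at least $c/\bar\kappa$ rounds. Once $c\ge\max\{X/\varepsilon,\ \tau\bar\kappa\}$, the changing network of Corollary 2 costs only a factor $1+O(\varepsilon)$ more. The convergence bound needs no assumption on data heterogeneity.

## IV. Lower Bounds

### A. Overhead vs. Rate

We now show that the overhead in (6) must be exponential in a power of $1/\varepsilon$. In the construction, waiting for one link causes a block to miss a second link, which returns twice as slowly, and so on.

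**Theorem 3.** *Let $H=\lceil\log_2(2c)\rceil$ and $n\ge19H^2$. There is a random bandwidth sequence, independent of the protocol, that consists of frames of $n-1$ rounds with $\kappa_1=1$ each and has the following property. Every online uncoded protocol, even a randomized one, finishes $c$ blocks within*
$$\Big\lfloor\Big(1+\frac1{152H^2}\Big)c\Big\rfloor\tag{8}$$
*frames with probability at most $1/3$.*

*Proof.* **Construction.** An *arm* has workers $r_0,\dots,r_{H-1}$ and groups $U_1,\dots,U_H$ of $8H$ workers each. Take two disjoint arms and one further worker $o$, which serves as $r_H$ for both. This uses
$$n_0=2H(8H+1)+1\le19H^2$$
workers. Attach all remaining workers to $o$ as leaves. In the analysis, they form a single party with $o$, and their internal packets are not counted.

Number the frames from zero. At every frame divisible by $2^{i-1}$, each group $U_i$ draws a *gate* uniformly and independently from its members. The gate is linked to $r_{i-1}$ and $r_i$. The other members of $U_i$ are linked only to the worker $r_0$ of their arm.

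These links form a spanning tree. Each frame offers its edges one per round, with bandwidth one. In each arm, the edge from the gate of $U_1$ to $r_1$ is offered before all edges at $r_0$. Every frame thus has $\kappa_1=1$.

**Tight blocks.** By the proof of Lemma 1, a block needs at least $2(n_0-1)$ packets. Call it *tight* if it finishes within the first $2^H$ frames using exactly that many. We show that each block is tight with probability at most $1/4$.

Fix a block and an arm. Suppose $r_0$ sends its first packet of this block in frame $f$. Call a worker of the arm *late* if it has not yet sent a packet of the block after this event.

Let $v_i$ be a late member of $U_i$ other than the current gate, if one exists. Otherwise, let $v_i$ be the current gate. Let $f_i$ be the least multiple of $2^{i-1}$ greater than $f$. Then
$$f_1=f+1,\qquad f_{i+1}\le f_i+2^{i-1}.$$

Call the arm *lucky* if, for some $i$, the gate drawn at frame $f_i$ is $v_i$. The protocol is online, so $v_i$ is determined before that draw. The arm is therefore lucky with probability at most $H/(8H)=1/8$. It suffices to prove that a tight block has a lucky arm.

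**A tight block has a lucky arm.** Let $z$ be the first party to hear from all parties, and consider only the packets up to that moment. By the count in Lemma 1, every party other than $z$ sends exactly one of these packets, and $z$ sends none. Every input reaches $z$. Hence the packets form a tree directed toward $z$, and no party receives after it has sent.

Choose an arm that does not contain $z$, and suppose it is not lucky. A late member of a group cannot send to $r_0$. It must therefore send while it is the gate of its group.

Let $(*_i)$ be the statement that some member of $U_i$ sends in frame $f_i$ or later.

The receiver of the packet from $r_0$ lies in some group $U_i$, and it witnesses $(*_i)$. If it is not the gate, it must wait for a new draw. If it is the gate, then $i=1$, and its edge to $r_1$ has already been offered in frame $f$.

Now assume $(*_i)$. Then $v_i$ also sends in frame $f_i$ or later. Indeed, either $v_i$ is a late non-gate, which must wait for a new draw, or it is the only late member of $U_i$. The arm is not lucky, so $v_i$ in fact sends no earlier than frame $f_i+2^{i-1}$.

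If $i<H$, the path from $v_i$ to $z$ avoids $r_0$ and leaves the arm through $o$. It therefore passes through $U_{i+1}$. Since $f_i+2^{i-1}\ge f_{i+1}$, this proves $(*_{i+1})$.

By induction, $v_H$ sends no earlier than frame $f_H+2^{H-1}\ge2^H$. This contradicts tightness.

**Counting.** The number (8) is at most $2c\le2^H$, and each frame carries at most $2(n_0-1)$ counted packets. If the protocol finishes in that time, the number of blocks that are not tight is at most
$$2(n_0-1)\cdot\frac c{152H^2}\le\frac c4.$$
The expected number of tight blocks is at most $c/4$. By Markov's inequality, it reaches $3c/4$ with probability at most $1/3$. ∎

**Remark.** Let $\varepsilon\le1/500$ and $n\ge1/\varepsilon$. Suppose an online uncoded protocol always finishes once $(1-\varepsilon)C_1(T)\ge c+X$, with $X$ independent of $c$. Take $H=\lfloor(500\varepsilon)^{-1/2}\rfloor$ and $c=2^{H-1}$. Then (8) is at least $(1+3\varepsilon)c-1$, and Theorem 3 forces
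$$X\ge\varepsilon2^{H-1}-1.$$
This is $\exp(\Omega(\varepsilon^{-1/2}))$ as $\varepsilon\to0$, which gives the last row of Table I.

### B. Unrestricted Clairvoyant Protocols

**Proposition 1.** *Let $n\ge3$ and $c\ge1$. Against any online protocol, an adversary who sees the past matchings can produce $n-2$ consecutive intervals with two properties. A clairvoyant uncoded protocol can complete a full all-reduce in each interval. The online protocol has not completed one by the end of the last interval.*

*Proof.* Maintain a set $W$ that contains all workers who have heard from worker 1. Initially, $W=\{1\}$. Each interval has three parts, and every offered link has bandwidth $c$.

1. For $n$ rounds, offer all links inside $W$ and inside its complement.
2. For one round, offer only $\{1,u\}$ and $\{1,u'\}$, for distinct $u,u'\notin W$. The online protocol leaves one of them unused, say $\{1,u'\}$. Add $u$ to $W$.
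3. For $n$ rounds, offer all links inside the new $W$ and inside its complement.

The clairvoyant protocol sums the two sides at workers $1$ and $u'$, exchanges the sums, and distributes the total. Under the online protocol, one worker is still outside $W$ after $n-2$ intervals. ∎

## V. Related Work

**Decentralized Training.** Our architecture is taken from SAPS-PSGD [1]. Gossip tolerates time-varying graphs, but it averages only approximately, and the standard worst-case bound on its averaging time is quadratic in $n$ [14]. Tyurin [5] determines the time complexity of nonconvex training on static bandwidth-limited networks up to logarithmic factors, for a class of zero-respecting methods.

**All-Reduce on Static Networks.** Legrand, Marchal and Robert [2] optimize the steady-state throughput of reductions on heterogeneous one-port platforms. Zhou and Sun [3] give tree-packing and cut-set bounds for all-reduce. Ballan and Cohen [4] prove the optimality of tree-based schedules in their model. Lemma 1 is the corresponding elementary bound for our setting and is not claimed as new.

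**Scheduling on Changing Networks.** Maximum-weight scheduling and quadratic potentials come from Tassiulas and Ephremides [6] and Awerbuch and Leighton [7]. Balancing toward a set of destinations is studied in [8], and comparison with schedules that see a window of the future in [9]. Steps 1 and 2 in the proof of Theorem 2 follow these ideas.

The closest work on aggregation is by Banerjee, Gupta and Shakkottai [10]. They obtain throughput-optimal policies in a stochastic queueing model, using a given collection of aggregation trees in the wireless case. Broadcast on changing networks is treated in [15] for acyclic graphs and in [16] by network coding. Lower bounds against offline aggregation, in the spirit of Proposition 1, appear in [17]. We know of no earlier all-reduce algorithm with rate $1-\varepsilon$ on arbitrary bandwidth sequences and overhead subexponential in $n$.

**Metric and Regularization Tools.** The last sum in (4) is the cost of the greedy online Steiner tree algorithm. Imase and Waxman [18] bound it by $O(\log n)$ times the optimum, which explains the rate of one-level MAPS. Lemma 3 is an increment argument in the style of regularity lemmas, and it is what removes this logarithm. Lemma 4 adapts the stability argument for regularized minimizers in online learning [19].

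## VI. Conclusion

A coordinator that knows only the current symmetric bandwidths can drive single-peer all-reduce at a $1-\varepsilon$ fraction of the capacity (2). For fixed $s$ and $\varepsilon$, the overhead is quasi-polynomial in the number of workers and independent of the model size. For online uncoded protocols with many workers, the overhead must be exponential in a power of $1/\varepsilon$.

Two questions remain open. We do not know whether the overhead can be polynomial in $n$ for each fixed $\varepsilon$. We also do not know whether coding across blocks can avoid the bound of Theorem 3.
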